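\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Qup}{Q_{\mathrm{up}}}
\newcommand{\Rlow}{R_{\mathrm{low}}}

\begin{document}

\title{\bf Rate-Optimal Confidence Limits for Highly Reliable Coherent Systems with Any Number of Weibull, Log-Normal or Log-Logistic Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
System reliability assessment is hardest when the system is large, its failure probability $Q$ is tiny, and few specimens of each component can be tested. We determine, up to constant factors, the precision attainable in this situation. Consider coherent systems of at most $s$ independent Weibull, log-normal or log-logistic components, with both parameters of each component unknown and $n\ge 8$ lifetimes per component. Fix a confidence level of at least $3/4$ and let $L=\log(1/Q)\ge1$. We prove that the smallest worst-case logarithmic gap between $Q$ and a valid upper confidence limit for $Q$ is of order
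\[
\min\Big\{L,\ \frac{L}{\sqrt n}+\min\Big(\frac{L^2}{n},\,L\sqrt{\frac{\log s}{n}}\Big)\Big\}.
\]
In particular, order $\log^2(1/Q)$ specimens per component are necessary and sufficient to certify $Q$ within a fixed factor, whatever the size and structure of the system. A single procedure attains the rate in every regime. It runs through the decision diagram of the system and decides at each node how far to extrapolate the lifetime model. Its coverage is at least nominal in finite samples, and it neither leaves $[0,1]$ nor bends back. By contrast, at a fixed sample size and number of resamples, the coverage of moment-based bootstrap percentile limits can tend to zero as the system grows.
\end{abstract}

\noindent{\it Keywords:} System reliability assessment; Minimax rate; Log-location-scale family; Bend back; Hypercontractivity.

\section{Introduction}

System reliability assessment (SRA) uses tests of components to bound the probability that a system survives its mission. The usual output is a lower confidence limit (LCL) for the reliability $R$, or equivalently an upper limit for the failure probability $Q=1-R$. For a highly reliable product, few or no specimens fail before the mission time. The assessment must then extrapolate along a lifetime model, most often a log-location-scale family \citep{meeker2022}.

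One line of work seeks guaranteed coverage. It includes the ordered limits of \citet{buehler1957}, the limits of \citet{lieberman1971} for exponential series systems, and the certified computation of Buehler limits by \citet{li2026}. A Buehler limit is the best among those that respect a chosen ordering of the data \citep{lloyd2003}. This optimality does not say which ordering to choose, or how close to $Q$ a valid limit can be.

A second line seeks asymptotic accuracy. It includes likelihood ratio and delta methods \citep{myhre1971,hong2014} and Cornish--Fisher corrections \citep{winterbottom1980,li2020}. Limits based on normal approximations can fall outside $[0,1]$. They can also bend back, that is, increase with the mission time \citep{hong2008}. \citet{gong2025} used the pivotal structure of log-location-scale models to accelerate the double bootstrap. Their method, DBPT, has coverage error $O(n^{-1})$ with $n$ specimens per component, and it seldom bends back in their simulations.

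These methods are motivated by complex systems, high reliability and scarce data. Their asymptotic guarantees, however, fix the system and $Q$ and let $n$ grow. This leaves a basic question unanswered: \emph{how many specimens per component does it take to certify a given failure probability for a system of a given size?} For one component, the delta method suggests an error of order $\log(1/Q)/\sqrt n$ in $\log Q$. For a large system, the extrapolation errors of many components accumulate in a way that depends on the structure. \citet{marks2014} observed structure-dependent bootstrap bias already in small systems. We show that at a fixed $n$ this accumulation can drive the coverage of percentile limits, DBPT included, to zero. A related question about data size was studied by \citet{huang2024} for tail probabilities of independent sums with an empirical input distribution. We know of no earlier minimax result for coherent systems of lifetime components.

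In this article we answer the question up to constant factors. We assume independent components with unknown location and scale, drawn from finitely many log-location-scale families with regular tails. The Weibull, log-normal and log-logistic families qualify. Let $s$ be the number of components, let $n\ge8$, and let $L=\log(1/Q)\ge 1$. There are three contributions.

First, we construct an LCL that has at least nominal coverage for every coherent system, stays in $[0,1]$, and never bends back. Its calibration involves one component at a time and does not depend on $s$ or on the structure.

Second, we show that with probability at least the confidence level, the corresponding upper limit overstates $\log Q$ by at most a constant multiple of
\begin{equation}\label{eq:rate}
\Delta(n,s,L)=L\,\min\Big\{1,\ \frac1{\sqrt n}+\min\Big(\frac Ln,\sqrt{\frac{\log s}{n}}\Big)\Big\}.
\end{equation}

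Third, we prove that no valid limit improves on this order in the worst case over systems of at most $s$ components and over parameters with $Q=e^{-L}$. When $n\ge L^2$ the lower bound holds for each coherent system separately, so all coherent systems are then equally hard to assess. When $n$ is much smaller than $L^2$, size matters, because one weak component can hide among many sound ones.

Several ingredients are borrowed. Estimating a tail probability from failures at a less extreme level follows the idea of \citet{weissman1978}. Reducing each component to standardized pivots is the device behind the transformed resamples of \citet{gong2025}. Our passage from one component to many is the tensorization argument for hypercontractivity \citep{bonami1970,beckner1975} and for its reverse form \citep{borell1982,mossel2013}. The lower bound uses the sparse mixture method \citep{ingster2003}. The new element is a nonlinear estimator in which the depth of extrapolation for a component depends on how much its failure matters, given the states of the preceding components. We prove that this estimator satisfies one-component inequalities that tensorize, uniformly in the reliability of the component.

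Section~\ref{sec:sra} sets up the problem and examines percentile limits in large systems. Section~\ref{sec:method} presents the method and its guarantees. Section~\ref{sec:lower} gives the lower bounds and the resulting sample sizes, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{System Reliability Assessment}\label{sec:sra}

\subsection{System and lifetime models}

Let $x_i=1$ if component $i$ has failed and $x_i=0$ otherwise. A coherent system is described by its failure indicator $\phi:\{0,1\}^s\to\{0,1\}$, which is nondecreasing and depends on every coordinate. The components are independent. The log-lifetime of component $i$ is $\mu_i+\sigma_iZ$, where $Z$ has a known distribution function $F_i$ and $(\mu_i,\sigma_i)\in\mathbb R\times(0,\infty)$ is unknown. At mission time $t$, the component and system failure probabilities are
\[
q_i=F_i\Big(\frac{\log t-\mu_i}{\sigma_i}\Big),\qquad
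Q(t)=1-R(t)=\sum_{x\in\{0,1\}^s}\phi(x)\prod_{i=1}^s q_i^{x_i}(1-q_i)^{1-x_i}.
\]
We observe $n\ge8$ lifetimes of each component, all independent. With unequal sample sizes, the results of Section~\ref{sec:method} apply with $n$ equal to the smallest.

Each $F_i$ belongs to a fixed finite collection $\cF$. An affine change of $Z$ does not alter the family, so we normalize each $F\in\cF$ by $F(-1)=1/4$ and $F(0)=1/2$. Write $f=F'$ for the density and $k=f/F$ for the reversed hazard rate. The following is assumed throughout.

\begin{assumption}\label{ass}
Each $F\in\cF$ has a positive, log-concave and continuously differentiable density. There are $\beta\ge1$ and $c,C>0$ such that
\begin{enumerate}
\item[(i)] $c(1+|z|)^{\beta-1}\le k(z)\le C(1+|z|)^{\beta-1}$ and $|(\log k)'(z)|\le C/(1+|z|)$ for $z\le0$;
\item[(ii)] $\E\exp(c|Z|^\beta)<\infty$;
\item[(iii)] the Kullback--Leibler divergence $\mathrm{KL}\big((1+\gamma)Z\,\|\,Z\big)$ is at most $C\gamma^2$ for $0\le\gamma\le1$.
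\end{enumerate}
\end{assumption}

Condition (iii) is used only for the lower bounds.

\begin{remark}
Conditions (i) and (ii) are preserved by affine changes of $Z$, so they can be checked in the usual parametrizations.
For \textbf{Weibull} lifetimes, $k(z)=e^z/(\exp(e^z)-1)$ and $\beta=1$.
For \textbf{log-logistic} lifetimes, $k=1-F$ and $\beta=1$.
For \textbf{log-normal} lifetimes, $k(z)=|z|+O(1/|z|)$ as $z\to-\infty$, $(\log k)'=-z-k$, and $\beta=2$.
In each case the divergence in (iii) equals $\E\log f(Z)-\log(1+\gamma)-\E\log f((1+\gamma)Z)$. This is smooth on $\gamma>-1$ and attains its minimum, zero, at $\gamma=0$. Hence (iii) holds.
\end{remark}

Fix $\alpha\in(0,1/4]$. For a given system and mission time, a statistic $\Qup$ is a \emph{valid} limit if $\Prob(Q\le\Qup)\ge1-\alpha$ for all parameter values. The corresponding LCL is $\Rlow=1-\Qup$. We measure precision by the \emph{margin} $\log(\Qup/Q)$. Divided by $\log 10$, this is the number of ``nines'' of reliability that the system has but the limit fails to certify.

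\subsection{Percentile limits in large systems}

The bootstrap percentile limit and DBPT each report an order statistic of $B$ first-layer replicates $\hat R^*_1,\dots,\hat R^*_B$. In DBPT, the second layer selects the rank (we read a selected rank of zero as one). No choice of rank helps once all the replicates lie on the wrong side of $R$.

\begin{proposition}\label{prop:boot}
Fix $n$, $B$ and $L$. Consider a parallel system of $s$ identically distributed Weibull components with $Q=e^{-L}$. Let $\hat R_j^*$ be the parametric bootstrap replicates obtained from the componentwise moment estimators of \citet{gong2025}. Then $\Prob(R\ge\min_{j\le B}\hat R_j^*)\to0$ as $s\to\infty$.
\end{proposition}

This does not conflict with the accuracy theorem for DBPT, in which $s$ is fixed. The cause is that a fitted tail probability has a large relative bias, and the bias adds up over components. The fraction of specimens failed by time $t$ has no bias, but it is usually zero when $q_i\ll1/n$. The next section combines the strengths of these two estimators.

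\section{Adaptive Extrapolation for System Reliability Assessment}\label{sec:method}

Assign the system a cost of $w\ge1$ if it fails and $1$ if it survives. The expected cost $1+(w-1)Q$ can be computed by conditioning on one component at a time. Each step replaces two costs $a\le b$, for a working and a failed component, by $(1-q_i)a+q_ib$. Section~\ref{sec:one} estimates this step, Section~\ref{sec:rec} assembles the steps, and Section~\ref{sec:lcl} derives the confidence limit.

\subsection{One component}\label{sec:one}

We drop the index $i$. Let $X_1,\dots,X_n$ be the log-lifetimes and let $m=\lfloor n/2\rfloor$. Call $X_1,\dots,X_m$ the \emph{pilot sample} and $X_{m+1},\dots,X_{2m}$ the \emph{counting sample}. From the order statistics of the pilot sample, put
\[
\hat\mu=X_{(\lceil m/2\rceil)},\qquad \hat\sigma=X_{(\lceil m/2\rceil)}-X_{(\lceil m/4\rceil)},\qquad
\hat F(x)=F\Big(\frac{x-\hat\mu}{\hat\sigma}\Big),\qquad \hat q=\hat F(\log t).
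\]
Let $U_j=\hat F(X_{m+j})$ and $W(y)=m^{-1}\sum_{j=1}^m\ind\{U_j\le y\}$.

For $1\le \rho\le 1/\hat q$, the ratio $W(\hat q\rho)/\rho$ estimates $q$. It counts failures up to the later time at which the fitted failure probability is $\rho$ times larger, and scales the count back. At $\rho=1$ it is unbiased. A larger $\rho$ gives more failures, at the price of a relative extrapolation error of order $(\log\rho)/\sqrt n$. We use values of $\rho$ up to the cost ratio $b/a$, and stop at the fitted median. Define
\[
r_0=\max\{1,1/(2\hat q)\},\qquad \rho(r)=\min(r,r_0),\qquad
S(w)=1+\int_1^w\frac{W(\hat q\rho(r))}{\rho(r)}\,dr,
\]
and estimate $(1-q)a+qb$ by
\begin{equation}\label{eq:T}
T(a,b)=\max\Big\{a\,S(b/a),\ \frac{b}{8r_0}\Big\},\qquad 0<a\le b.
\end{equation}
The second term guards against an unusually small count. The integral has the closed form
\[
S(w)=1+\frac1m\sum_{j=1}^m\log_+\frac{\hat q\rho}{\max(\hat q,U_j)}+\Big(\frac w\rho-1\Big)W(\hat q\rho),\qquad\rho=\rho(w).
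\]
Thus a component whose failure barely changes the cost is treated almost without bias. A component whose failure multiplies the cost is extrapolated by at most that multiple.

\subsection{The system estimator}\label{sec:rec}

For $x\in\{0,1\}^s$ let $V_s(x)=1+(w-1)\phi(x)$. For $i=s,\dots,1$ and $x\in\{0,1\}^{i-1}$, let
\begin{equation}\label{eq:rec}
V_{i-1}(x)=T_i\big(V_i(x,0),V_i(x,1)\big),
\end{equation}
where $T_i$ is \eqref{eq:T} for component $i$. Write $V(w)=V_0$. Lemma~\ref{lem:path} shows that the recursion is well defined and that $V$ is continuous and nondecreasing. The true expected cost equals $2$ at $w=1+1/Q$. We therefore estimate $Q$ by
\begin{equation}\label{eq:Qhat}
\hat Q(t)=\max\{u>0:\ V(1+1/u)\ge2\}.
\end{equation}

The value $V_i(x)$ depends on $x$ only through the residual structure $\phi(x,\cdot)$, and $T_i(a,a)=a$. The recursion can therefore be run on an ordered binary decision diagram of $\phi$ \citep{bryant1986,rauzy1993}. After sorting the $U_j$ and storing partial sums, each node costs $O(\log n)$ operations. A series or parallel system has $s$ nodes, and a $k$-out-of-$s$ system has at most $ks$.

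\subsection{The confidence limit}\label{sec:lcl}

For a positive random variable $Y$ and $\lambda\ne0$, write $\|Y\|_\lambda=(\E Y^\lambda)^{1/\lambda}$. For $p>0$, let
\[
M_p(w;q)=(1-q+qw^p)^{1/p}.
\]
By equivariance, the law of $T(1,w)$ depends on $(\mu,\sigma,t)$ only through $q$. Let $\delta_n$ be the infimum of those $\delta\in[0,1)$ for which
\begin{equation}\label{eq:cal}
\|T(1,w)\|_{-\sqrt n/\max(1,\log w)}\ \ge\ M_{1-\delta}(w;q)\qquad\text{for all }F\in\cF,\ q\in(0,1),\ w\ge1,
\end{equation}
with $\delta_n=1$ if there is none. This number depends only on $n$ and $\cF$. The proposed limit is
\begin{equation}\label{eq:limit}
\Qup(t)=\min\{1,\ e^{\kappa}\hat Q(t)^{1-\kappa}\},\qquad
\kappa=\min\Big\{1,\ 2\delta_n+\frac{2\log(1/\alpha)}{\sqrt n}\Big\}.
\end{equation}
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}
\caption{Lower confidence limit by adaptive extrapolation}\label{alg}
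\begin{algorithmic}[1]
\State \textbf{Input:} mission time $t$, level $1-\alpha$, a decision diagram of $\phi$, the families $F_i$, the constant $\delta_n$, and the component data.
\For{$i=1$ \textbf{to} $s$}
\State Compute $\hat q$ and $r_0$ from the pilot sample, and $U_1,\dots,U_m$ from the counting sample.
\EndFor
\State Find $\hat Q$ in \eqref{eq:Qhat} by bisection, evaluating $V$ by \eqref{eq:rec}.
\State \textbf{Output:} $\Rlow(t)=1-\Qup(t)$, with $\Qup$ from \eqref{eq:limit}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:valid}
Let $n\ge8$. For every coherent system, $\Rlow(t)$ lies in $[0,1]$ and is nonincreasing in $t$. For all parameter values and every $t>0$,
\[
\Prob\big(R(t)\ge\Rlow(t)\big)\ge1-\alpha.
\]
The same holds if $\delta_n$ is replaced by any larger number.
\end{theorem}

The main result is that this guarantee comes with a margin that is controlled for systems of every size.

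\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, there is a constant $C$, depending only on $\cF$ and $\alpha$, with the following properties. For all $n\ge8$ we have $\delta_n\le C/\sqrt n$. For every coherent system with at most $s$ components, and all parameters and mission times with $L=\log(1/Q)\ge1$,
\[
\Prob\Big(\log\frac{\Qup}{Q}\le C\,\Delta(n,s,L)\Big)\ge1-\alpha,
\]
where $\Delta$ is given by \eqref{eq:rate}.
\end{theorem}

Since $\Delta\le L/\sqrt n+L^2/n$, the margin has a bound that does not involve $s$. No restriction is placed on the individual $q_i$, which may be arbitrarily close to $0$ or $1$. The procedure does not need to know $L$.

\section{Lower Bounds and Sample Sizes}\label{sec:lower}

The next theorem applies to every valid limit. This includes randomized limits and limits designed for one particular system and one value of $L$.

\begin{theorem}\label{thm:lower}
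Under Assumption~\ref{ass}, there is $c>0$, depending only on $\cF$, such that the following hold for all $n\ge8$, $L\ge1$, $t>0$ and $\alpha\le1/4$.
\begin{enumerate}
\item[(a)] For every coherent system, there are parameter values with $Q=e^{-L}$ at which every valid limit has margin at least $cL/\sqrt n$ with probability at least $1/2$.
\item[(b)] For every $s\ge1$ and $F\in\cF$, there are a series system of at most $s$ components of family $F$ and parameter values with $Q=e^{-L}$ at which every valid limit has margin at least $c\,\Delta(n,s,L)$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $\Delta$ as the minimax margin. Table~\ref{tab} lists its four regimes. Part (a) shows that in the first regime the proposed limit is rate-optimal for each system separately.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
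\begin{tabular}{l|c|l}
\textbf{Regime} & \textbf{Margin} & \textbf{Effect of system size}\\\hline
$L\le\sqrt n$ & $L/\sqrt n$ & none\\
$\sqrt n\le L\le\min(n,\sqrt{n\log s})$ & $L^2/n$ & a factor $L/\sqrt n$, however large $s$ is\\
$L\ge\sqrt{n\log s}$ and $\log s\le n$ & $L\sqrt{(\log s)/n}$ & a factor $\sqrt{\log s}$\\
$\min(L,\log s)\ge n$ & $L$ & a fixed fraction of the nines is lost
\end{tabular}
\caption{Order of the minimax margin over coherent systems with at most $s\ge2$ components.}\label{tab}
\end{table}

The result can be restated for test planning. Let $n^*(s,L,y)$ be the least $n\ge8$ for which every coherent system with at most $s$ components has a valid limit satisfying $\Prob(\Qup\le e^yQ)\ge1-\alpha$ whenever $Q=e^{-L}$.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, there is $c>0$ such that for $s\ge1$, $L\ge1$ and $0<y<cL$,
\[
n^*(s,L,y)\asymp\frac{L^2}{y^2}\,\big\{1+\min(y,\log s)\big\},
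\]
with constants depending only on $\cF$ and $\alpha$.
\end{corollary}

Certifying $Q$ within a fixed factor thus takes order $\log^2(1/Q)$ specimens per component, for one component or for a million. Pass/fail tests at the mission time need order $1/Q$ specimens even for one component. Certifying all but a small fixed fraction of the nines takes order $1+\min(L,\log s)$ specimens per component.

\begin{remark}
The method does not need complete data. The pilot test can stop at its $\lceil m/2\rceil$-th failure, which occurs at time $e^{\hat\mu}$. The function $W$ is evaluated only on $(0,\max(\hat q,1/2)]$, so the counting test can stop at time $\max(t,e^{\hat\mu})$. Theorem~\ref{thm:lower} allows complete data. This censoring scheme therefore costs at most a constant factor.
\end{remark}

\section{Conclusions}\label{sec:conc}

We have determined how the best attainable precision in SRA depends on the sample size, the failure probability and the number of components, for independent log-location-scale components satisfying Assumption~\ref{ass}. Once $n$ reaches the order of $\log^2(1/Q)$, the size and structure of the system affect the minimax margin by at most a constant factor. The optimal rate is compatible with finite-sample coverage and with the absence of bend-back.

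The results concern rates, and they have limitations. We have not optimized the constants, evaluated $\delta_n$ numerically or run simulations. The proposed limit is conservative, and it is trivial when $n$ is so small that $\kappa=1$. We do not claim that it is tighter than DBPT for a small fixed system. Its computational cost is proportional to the size of the decision diagram, which is exponential in $s$ for some structures. It also relies on the assumed shape of the lower tails.

Two problems remain open. One is to attain the rate \eqref{eq:rate} with a limit that is also first-order efficient for every fixed system. The other is to find the corresponding rate for accelerated life tests, where one extrapolates in stress as well as in time.

\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\cF$, except in the proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}, where they may also depend on $\alpha$. We use the following standard facts about positive random variables. The quantity $\|Y\|_\lambda$ is nondecreasing in $\lambda$. It is subadditive in $Y$ for $\lambda\ge1$ (Minkowski's inequality) and superadditive for $\lambda<0$ (the reverse Minkowski inequality).

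\subsection{Percentile limits}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
In this proof we use the standard form $F(z)=1-\exp(-e^z)$, with mean $a_1$ and standard deviation $a_2$. Each component has reliability $r=1-e^{-L/s}\sim L/s$. Its standardized mission time is $z=\log\log(1/r)$, which tends to infinity.

Moment estimation replaces $z$ by $a_1+a_2(z-\bar Z)/S_Z$, where $\bar Z$ and $S_Z$ are the mean and standard deviation of $n$ draws from $F$. A bootstrap replicate $z^*$ results from applying two independent maps of this form. With a probability $\pi>0$ that depends only on $n$, both maps have $|\bar Z|\le1$ and $S_Z\ge2a_2$. On that event $z^*\le z/2$ for large $s$, so the replicated component reliability is at least $\exp\{-\sqrt{\log(1/r)}\}$. By independence across components,
\[
\E(1-\hat R_j^*)\le\Big(1-\pi e^{-\sqrt{\log(1/r)}}\Big)^s\longrightarrow0.
\]
Markov's inequality gives $\Prob(\min_j\hat R_j^*\le R)\le Be^L\,\E(1-\hat R_1^*)\to0$.
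\end{proof}

\subsection{Monotonicity and coverage}

\begin{lemma}\label{lem:path}
The function $T$ is continuous and homogeneous of degree one, satisfies $a\le T(a,b)\le b$, and is nondecreasing in $a$, $b$ and $t$. The recursion \eqref{eq:rec} is well defined, with $1\le V_i(x,0)\le V_i(x,1)\le w$. The estimator $\hat Q(t)$ lies in $(0,1]$ and is nondecreasing in $t$. Finally, $\hat Q\ge u$ if and only if $V(1+1/u)\ge2$.
\end{lemma}

\begin{proof}
The integrand of $S$ lies in $[0,1]$, so $S$ is continuous and nondecreasing, and $1\le S(w)\le w$. This gives continuity of $T$, its bounds, and monotonicity in $b$. Homogeneity is clear. Both $\hat q\rho(r)=\min\{r\hat q,\max(\hat q,1/2)\}$ and $1/\rho(r)$ are nondecreasing in $\hat q$, and so is $1/r_0$. Since $W$ does not depend on $t$, $T$ is nondecreasing in $t$.

For monotonicity in $a$, it suffices that $wS'(w)\le S(w)$ almost everywhere. For $w<r_0$ we have $wS'(w)=W(\hat qw)\le1\le S(w)$. For $w>r_0$ the function $S$ is affine, and $S(w)-wS'(w)=S(r_0)-W(\hat qr_0)\ge0$.

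By backward induction, $V_i(x)$ lies in $[1,w]$, is nondecreasing in $x$, $w$ and $t$, and is continuous in $w$. Since $\phi(1,\dots,1)=1$, the second term in \eqref{eq:T} gives $V(w)\to\infty$ as $w\to\infty$. Also $V(w)\le w$. The assertions about $\hat Q$ follow.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $w\ge1$ and $p,\lambda>0$.
\begin{enumerate}
\item[(a)] If $\|T_i(1,r)\|_{-\lambda}\ge M_p(r;q_i)$ for all $i$ and $r\in[1,w]$, then $\|V(w)\|_{-\lambda}\ge M_p(w;Q)$.
\item[(b)] If $\lambda\ge p$ and $\|T_i(1,r)\|_{\lambda}\le M_p(r;q_i)$ for all $i$ and $r\in[1,w]$, then $\|V(w)\|_{\lambda}\le M_p(w;Q)$.
\end{enumerate}
Both statements also hold with all norms taken conditionally on the pilot samples.
\end{lemma}

\begin{proof}
Consider (b). The variables $V_i(x,0)$ and $V_i(x,1)$ depend only on the data of components $i+1,\dots,s$, and their ratio lies in $[1,w]$. Conditioning on these data and using homogeneity gives
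\[
\E V_{i-1}(x)^\lambda\le\E\big\{(1-q_i)V_i(x,0)^p+q_iV_i(x,1)^p\big\}^{\lambda/p}.
\]
By Minkowski's inequality with exponent $\lambda/p$,
\[
\|V_{i-1}(x)\|_\lambda^p\le(1-q_i)\|V_i(x,0)\|_\lambda^p+q_i\|V_i(x,1)\|_\lambda^p.
\]
Iterating yields $\|V(w)\|_\lambda^p\le1-Q+Qw^p$. For (a), the first display holds with $-\lambda$ in place of $\lambda$. Raising it to the negative power $-p/\lambda$ and applying the reverse Minkowski inequality gives the second display, with $-\lambda$ and the opposite inequality. Only independence across components was used, and this persists given the pilot samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The range and monotonicity follow from Lemma~\ref{lem:path}. If $\kappa=1$ then $\Qup=1$, so assume $\kappa<1$. Let $\delta$ be $\delta_n$ or the larger number used in its place. Since $M_p$ is continuous and nondecreasing in $p$, \eqref{eq:cal} holds for this $\delta$.

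Here $L=\log(1/Q)$ may be any positive number. Put $H=(L+1)/(1-\kappa)$, $y=\kappa H$ and $w=1+e^y/Q$. Then $\max(1,\log w)\le L+1+y=H$. By \eqref{eq:cal} and the monotonicity of norms, Lemma~\ref{lem:tensor}(a) applies with $\lambda=\sqrt n/H$ and $p=1-\delta$. Since $M_p\ge1$ and $p\le1$,
\[
\|V(w)\|_{-\lambda}\ge M_p(w;Q)^p\ge w^{-\delta}M_1(w;Q)=w^{-\delta}(1+e^y)\ge2e^{y/2-\delta H}.
\]
Markov's inequality gives
\[
\Prob(\hat Q<Qe^{-y})=\Prob(V(w)<2)\le e^{-\lambda(y/2-\delta H)}=e^{-\sqrt n(\kappa/2-\delta)}=\alpha.
\]
On the complementary event, $e^\kappa\hat Q^{1-\kappa}\ge\exp\{\kappa-(1-\kappa)(L+y)\}=Q$.
\end{proof}

\subsection{One-component inequalities}

Fix one component, $q\in(0,1)$ and $w>1$. Abbreviate $M_p=M_p(w;q)$, $S=S(w)$ and $T=T(1,w)$, and put
\[
h=\log w,\qquad d_0=q(w-1)=M_1-1,\qquad \ell=\log(w/M_1).
\]
We have $e^{-\ell}=q+(1-q)/w$, and hence $1-e^{-\ell}=(1-q)(1-1/w)$. It follows that
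\begin{equation}\label{eq:ell}
(1-q)(1-1/w)\le\ell\le\min\{h,\log(1/q)\}\le\ell+\log2.
\end{equation}
Moreover,
\begin{equation}\label{eq:ell2}
\min\{h,\log(1/q)\}\le10\ell\qquad\text{if }q\le3/4.
\end{equation}
Indeed, let $x$ denote the minimum. If $x\ge2$, then $\ell\ge x-\log2\ge x/2$. If $x<2$, then $\ell\ge(1-e^{-x})/4\ge x/10$.

The next lemma shows that changing $p$ by $\delta$ absorbs a multiplicative error of $e^{\delta\ell/8}$ in $d_0$. The lemmas after it show that the error of $T$ has this form.

\begin{lemma}\label{lem:mean}
For $0\le\delta<1$, we have $M_{1+\delta}\ge1+d_0e^{\delta\ell/8}$ and $M_{1-\delta}\le1+d_0e^{-\delta\ell/8}$.
\end{lemma}

\begin{proof}
Let $0<p\le2$ and $\tilde q=qw^p/M_p^p>q$. Differentiation shows that $p^2\,\partial_p\log M_p$ is the Kullback--Leibler divergence of Bernoulli$(\tilde q)$ from Bernoulli$(q)$. This divergence equals
\[
\int_q^{\tilde q}\frac{\tilde q-u}{u(1-u)}\,du\ \ge\ \frac{\tilde q-q}{2(1-q)}\log\frac{\tilde q}{q}\ =\ \frac p2(1-M_p^{-p})\log\frac w{M_p}.
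\]
Here we used $1-u\le1-q$ and Chebyshev's integral inequality for the decreasing functions $\tilde q-u$ and $1/u$. Next, $(1-M_p^{-p})/p\ge(1-M_p^{-2})/2\ge(1-M_p^{-1})/2$. Also $M_p^2\le M_2^2\le wM_1$, so $\log(w/M_p)\ge\ell/2$. Therefore
\[
\partial_p\log(M_p-1)=\frac{\partial_p\log M_p}{1-M_p^{-1}}\ge\frac\ell8.
\]
Integrating from $p=1$ proves both bounds.
\end{proof}

Let $\eta=(\hat\mu-\mu)/\sigma$ and $\zeta=\hat\sigma/\sigma$. Given the pilot sample, the $U_j$ are independent with distribution function
\[
G(y)=F\big(\eta+\zeta F^{-1}(y)\big),\qquad\text{and}\qquad G(\hat q)=q.
\]
Let $g_-$ and $g_+$ be the infimum and supremum of $d\log G(y)/d\log y$ over $0<y\le1/2$. Define the pilot error and the event that the pilot is good by
\[
\varepsilon=\max(g_+-1,\,1-g_-),\qquad \cG=\{\varepsilon\le1/2,\ 1/4\le G(1/2)\le3/4\}.
\]
In the rest of this subsection $n\ge n_0$, where $n_0$ is large and depends only on $\cF$. The symbol $\tau$ denotes a bound of the form $Ce^{-cn}$, which may change from line to line.

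\begin{lemma}\label{lem:pilot}
The pilot sample has the following properties.
\begin{enumerate}
\item[(a)] $\Prob(\cG^c)\le\tau$, and $\Prob(\varepsilon>u)\le Ce^{-cnu^2}$ for $0\le u\le1/2$. Consequently $\log\E(e^{\theta\varepsilon}\mid\cG)\le C(\theta/\sqrt n+\theta^2/n)$ for all $\theta\ge0$.
\item[(b)] $\E e^{\theta g_+}\le e^{C\theta}$ for $0\le\theta\le cn$.
\item[(c)] $\E g_-^{-4}+\E G(1/2)^{-4}\le C$.
\item[(d)] $\Prob(\hat q<1/2)\le6(1-q)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_m$ be the standardized pilot observations, so that $\eta=Z_{(\lceil m/2\rceil)}$ and $\eta-\zeta=Z_{(\lceil m/4\rceil)}$. At $y=F(z)$ with $z\le0$,
\begin{equation}\label{eq:slope}
\frac{d\log G(y)}{d\log y}=\frac{\zeta\,k(\eta+\zeta z)}{k(z)}.
\end{equation}

(a) Put $e_0=|\eta|+|\zeta-1|$. The density is bounded below on compact sets, so Hoeffding's inequality for the empirical distribution function gives $\Prob(e_0>u)\le Ce^{-cnu^2}$ for $u\le1/4$. Suppose $e_0\le1/4$. The segment from $z$ to $\eta+\zeta z$ has length at most $e_0(1+|z|)$, and on it $|(\log k)'|\le C/(1+|z|)$. Hence \eqref{eq:slope} gives $\varepsilon\le Ce_0$. Also $|G(1/2)-1/2|=|F(\eta)-F(0)|\le Ce_0$. This proves the two tail bounds. Given $\cG$, the variable $\sqrt n\,\varepsilon$ is therefore sub-Gaussian with bounded mean and bounded variance proxy, which gives the last assertion.

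(b) Let $Z^\circ=\max(|\eta|,|\eta-\zeta|)$. At least $m/4$ of the $|Z_j|$ are at least $Z^\circ$, so
\begin{equation}\label{eq:Zcirc}
(Z^\circ)^\beta\le\frac4m\sum_{j=1}^m|Z_j|^\beta.
\end{equation}
As $f$ is bounded, $k(x)\le C(1+|x|)^{\beta-1}$ for all real $x$. By \eqref{eq:slope}, $g_+\le C\zeta(1+|\eta|+\zeta)^{\beta-1}\le C\{1+(Z^\circ)^\beta\}$. Assumption~\ref{ass}(ii) and \eqref{eq:Zcirc} now give $\E e^{cng_+}\le e^{Cn}$. Jensen's inequality gives the bound for smaller $\theta$.

(c) A log-concave density has a nondecreasing hazard rate, so $k\ge f\ge c(1-F)$ on $[0,\infty)$. Thus $k(x)\ge c(1+x_-)^{\beta-1}\{1-F(x)\}$ for all $x$, where $x_-=\max(-x,0)$. For $x=\eta+\zeta z$ with $z\le0$, we have $x\le\eta$ and $1+|z|\le(1+x_-)\{1+(1+|\eta|)/\zeta\}$. Therefore
\[
\frac1{g_-}\le\frac{C}{\zeta\{1-F(\eta)\}}\Big(1+\frac{1+|\eta|}{\zeta}\Big)^{\beta-1},\qquad \zeta\ge c\{F(\eta)-F(\eta-\zeta)\}.
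\]
The variables $G(1/2)=F(\eta)$, $1-F(\eta)$ and $F(\eta)-F(\eta-\zeta)$ have beta distributions with both parameters of order $m$. Their negative moments of any fixed order are bounded for large $m$. The moments of $|\eta|$ are bounded by \eqref{eq:Zcirc}. H\"older's inequality proves (c).

(d) If $\hat q<1/2$, at least $m/2$ pilot specimens survive time $t$. Markov's inequality for the number of surviving pairs bounds this probability by $4(m-1)(m-2)^{-1}(1-q)^2\le6(1-q)^2$.
\end{proof}

Write $\E_0$ for expectation given the pilot sample. Under $\E_0$, the variable $S-1$ is the average of $m$ independent copies of
\[
D=\int_1^w\frac{\ind\{U_1\le\hat q\rho(r)\}}{\rho(r)}\,dr\in[0,w-1],\qquad\text{with mean}\qquad d=\int_1^w\frac{G(\hat q\rho(r))}{\rho(r)}\,dr.
\]
If $r_0=1$, then $d=d_0$. If $r_0>1$, then $\hat q\rho(r)\le1/2$. In both cases $\rho(r)^{g_-}\le G(\hat q\rho(r))/q\le\rho(r)^{g_+}$ for all $r\ge1$. Writing $\rho=\rho(w)$, we obtain
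\begin{equation}\label{eq:d}
|\log(d/d_0)|\le\varepsilon\log\rho,\qquad w^{-1}\le d/d_0\le w^{g_+},\qquad \log r_0\le g_-^{-1}\log(1/q).
\end{equation}

\begin{lemma}\label{lem:good}
On $\cG$, for all $q\in(0,1)$, $w>1$ and $0<|\lambda|\le\sqrt n$,
\[
1+d_0e^{-C(\varepsilon+n^{-1/2})\ell}\ \le\ (\E_0T^\lambda)^{1/\lambda}\ \le\ 1+d_0e^{C(\varepsilon+n^{-1/2})\ell}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the conditional mean.} If $r_0>1$, then $q=G(\hat q)\le G(1/2)\le3/4$. So \eqref{eq:ell2} and \eqref{eq:d} give
\begin{equation}\label{eq:rho}
\log\rho\le20\ell,\qquad|\log(d/d_0)|\le20\varepsilon\ell.
\end{equation}
These bounds are trivial if $r_0=1$.

\emph{Step 2: one observation.} Let $I=\ind\{U_1\le\hat q\rho\}$ and $\pi=\E_0I=G(\hat q\rho)$. Then
\[
D=D'+(w/\rho-1)I,\qquad D'=\int_1^\rho\ind\{U_1\le\hat qr\}\frac{dr}r\le\log\rho.
\]
Since $g_-\ge1/2$, the conditional probability that $D'>x$ is at most $\pi e^{-x/2}$ for $x\ge0$. If $w>\rho$, then $\hat q\rho\ge1/2$, and so $\pi\ge1/4$. It follows that
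\begin{equation}\label{eq:wrho}
w/\rho-1\le4d,\qquad 1+d\le2+w/\rho.
\end{equation}
Put $\omega=d/(1+d)$, $Y=(D-d)/(1+d)$ and $v=\omega\min(\ell,1)$. By \eqref{eq:wrho}, both $|Y|$ and $D/(1+d)$ are at most $D'+4\omega$. We claim that
\begin{equation}\label{eq:bern}
\E_0\big(Y^2e^{|Y|/4}\big)\le Cv.
\end{equation}

Suppose first that $\ell>1$. By the tail bound for $D'$, the left side is at most $C(\pi+\omega^2)$. Here $w>e$. For $r\in[w/e,w]$ we have $\rho/e\le\rho(r)\le w$, and $G(\hat q\rho(r))\ge e^{-3/2}\pi$ because $g_+\le3/2$. Hence $d\ge c\pi$, so $\omega\ge c\pi$, and \eqref{eq:bern} follows.

Now suppose that $\ell\le1$. Then $|Y|\le24$ by \eqref{eq:rho}, so it suffices to show $\E_0Y^2\le C\omega\ell$. If $r_0=1$, then $D=(w-1)I$ with $\pi=q$, and
\[
\E_0Y^2=\omega(1-q)(w-1)/M_1=\omega(e^\ell-1)\le2\omega\ell.
\]
If $r_0>1$, then $q\le3/4$, and \eqref{eq:ell} gives
\[
\E_0Y^2\le\frac{\E_0D^2}{(1+d)^2}\le\omega\min(24,w-1)\le25\,\omega(1-1/w)\le100\,\omega\ell.
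\]
This proves \eqref{eq:bern}.

\emph{Step 3: the average.} Let $\xi=S/(1+d)-1$, which is the average of $m$ copies of $Y$. Since $\E_0Y=0$, \eqref{eq:bern} gives $\E_0e^{\theta\xi}\le\exp(C\theta^2v/m)$ for $|\theta|\le m/4$. As $v\le1$, this implies
\[
\E_0\cosh(10\sqrt n\,\xi)-1\le Cv.
\]
Let $\xi'=T/(1+d)-1$. We have $w/\rho=\max(1,w/r_0)\le8T$ and $T\ge1$, so \eqref{eq:wrho} gives $1+\xi'\ge1/10$. It also gives $w/(8r_0)\le(1+d)/2$. Thus either $\xi'=\xi$ or $-1\le\xi<\xi'\le-1/2$. In both cases $|\xi'|\le|\xi|$ and $|\xi'-\xi|\le2\xi^2$. Since $|\log(1+x)|\le3|x|$ for $x\ge-9/10$, Taylor's theorem yields
\[
(1+\xi')^{\pm\sqrt n}\le1\pm\sqrt n\,\xi+3n\xi^2e^{9\sqrt n|\xi|}\le1\pm\sqrt n\,\xi+C\{\cosh(10\sqrt n\,\xi)-1\}.
\]
Hence $\E_0(1+\xi')^{\pm\sqrt n}\le1+Cv$. By the monotonicity of norms, $(\E_0T^\lambda)^{1/\lambda}$ lies between the two numbers
\[
(1+d)\Big(1\pm\frac{Cv}{\sqrt n}\Big)=1+d\Big(1\pm\frac{C\min(\ell,1)}{\sqrt n}\Big).
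\]
Together with \eqref{eq:rho}, this proves the lemma for $n\ge n_0$.
\end{proof}

A large system contains components with bad pilot samples, so the event $\cG^c$ cannot be discarded. Its contribution must also be shown to be proportional to $d_0\ell$.

\begin{lemma}\label{lem:bad}
If $h\le cn$, then $\E\big[\,|d-d_0|+(S-M_1)^2;\ \cG^c\big]\le w^C\tau\,d_0\ell$.
\end{lemma}

\begin{proof}
By \eqref{eq:d}, $|d-d_0|\le d_0h\,\ind\{\hat q<1/2\}(1+g_+)w^{g_+}$. Apply H\"older's inequality with exponents $2,8,8,4$ to $\ind\{\hat q<1/2\}$, $1+g_+$, $w^{g_+}$ and $\ind_{\cG^c}$. Lemma~\ref{lem:pilot} gives
\[
\E[\,|d-d_0|;\cG^c]\le w^C\tau\,d_0(1-q)h.
\]
Next, Jensen's inequality and $D^2\le(w-1)D$ give
\[
\E_0(S-M_1)^2\le\E_0(D-d_0)^2\le d_0(1-q)(w-1)+w|d-d_0|.
\]
Finally, $(1-q)h\le(1-q)(w-1)\le w\ell$ by \eqref{eq:ell}, and $\Prob(\cG^c)\le\tau$.
\end{proof}

\begin{lemma}\label{lem:neg}
For all $q\in(0,1)$ and $w>1$, with $\lambda=\sqrt n/\max(1,h)$,
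\[
\|T\|_{-\lambda}\ge1+d_0e^{-C\ell/\sqrt n}.
\]
\end{lemma}

\begin{proof}
Note that $\lambda\ell\le\lambda h\le\sqrt n$. Lemma~\ref{lem:good}, the reverse Minkowski inequality and Lemma~\ref{lem:pilot}(a) give
\[
\{\E(T^{-\lambda}\mid\cG)\}^{-1/\lambda}\ge1+d_0e^{-C(\ell/\sqrt n+\lambda\ell^2/n)}\ge A,\qquad A:=1+d_0e^{-C_1\ell/\sqrt n},
\]
for a constant $C_1$. Put $b=\lambda^{-1}\E[(A/T)^\lambda-1;\cG^c]$ and $b_+=\max(b,0)$. Then $\E(A/T)^\lambda\le1+\lambda b$, so
\begin{equation}\label{eq:Ab}
\log\|T\|_{-\lambda}\ge\log A-b_+.
\end{equation}
We claim that
\begin{equation}\label{eq:b}
b\le\tau\ell\qquad\text{and}\qquad b\le\tau\min(\ell,1)\log A.
\end{equation}

Suppose that $h\le2$. Then $w<8$, so $T=S$. Since $A\le M_1$ and $S/M_1\ge1/w$, Taylor's theorem gives
\[
\lambda^{-1}\{(A/T)^\lambda-1\}\le-(S-M_1)/M_1+C\sqrt n\,e^{\sqrt n}(S-M_1)^2.
\]
We have $\E_0(S-M_1)=d-d_0$, so Lemma~\ref{lem:bad} gives $b\le\tau d_0\ell$. Here $\ell\le2$, $d_0\le e^2$ and $A-1\ge d_0/2$. Hence $d_0\le C\min(1,\log A)$, and \eqref{eq:b} follows.

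Suppose that $h>2$. Since $A/T\le w$, we have $b\le e^{\sqrt n}\,\E[\log_+(A/T);\cG^c]$. Let $J$ be the indicator that $\hat q<1/2$ or that some specimen in the counting sample survives time $t$. If $J=0$, then $T=w\ge A$. The counting sample is independent of the pilot sample, so H\"older's inequality and Lemma~\ref{lem:pilot} give
\[
\E[J(1+g_-^{-1});\cG^c]\le\big\{\Prob(\hat q<1/2)^{1/2}+m(1-q)\big\}\,\|1+g_-^{-1}\|_4\,\Prob(\cG^c)^{1/4}\le\tau(1-q).
\]
By \eqref{eq:ell} and $h>2$, we have $1-q\le C\min(\ell,1)$. The bound $\log_+(A/T)\le J\log A$ now gives the second inequality in \eqref{eq:b}. For the first, use $T\ge\max\{1,w/(8r_0)\}$ with \eqref{eq:d} and \eqref{eq:ell} to get
\[
\log_+(A/T)\le J\min\{h,\log(8r_0)\}\le CJ(1+g_-^{-1})(1+\ell),
\]
and note that $(1+\ell)\min(\ell,1)\le2\ell$. This proves \eqref{eq:b}.

For $n\ge n_0$, \eqref{eq:b} gives $b_+\le(\log A)/2$. The derivative of $x\mapsto\log(e^x-1)$ is at most $1+1/x$. So \eqref{eq:Ab} and \eqref{eq:b} imply
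\[
\log(\|T\|_{-\lambda}-1)\ge\log(A-1)-b_+\Big(1+\frac2{\log A}\Big)\ge\log(A-1)-3\tau\ell.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pos}
There is $c_0>0$ such that, for all $q\in(0,1)$, $2\le\lambda\le\sqrt n$ and $w>1$ with $\lambda h\le c_0n$,
\[
\|T\|_\lambda\le1+d_0\exp\{C(n^{-1/2}+\lambda h/n)\ell\}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:good}, Minkowski's inequality, Lemma~\ref{lem:pilot}(a) and $\ell\le h$ give
\[
\{\E(T^\lambda\mid\cG)\}^{1/\lambda}\le A,\qquad A:=1+d_0\exp\{C_1(n^{-1/2}+\lambda h/n)\ell\}\ge M_1,
\]
for a constant $C_1$. For the event $\cG^c$ we use $S\le T\le w$ and Taylor's theorem:
\[
(T/M_1)^\lambda-1\le\lambda(S-M_1)/M_1+\lambda^2w^\lambda(S-M_1)^2+w^\lambda\ind\{T>S\}.
\]

Suppose $T>S$, so that $T=w/(8r_0)>1$. If $T\le M_1/2$, then $M_1-S>T>1$. If $T>M_1/2\ge qw/2$, then $q<1/4$ and $w>8r_0$. In that case $\ell\ge1/2$ by \eqref{eq:ell}, $d_0\ge q$, and $G(1/2)\le G(\hat qr_0)\le qw^{g_+}$. Hence in all cases
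\[
\ind\{T>S\}\le(S-M_1)^2+2d_0\ell\,w^{g_+}/G(1/2).
\]
By H\"older's inequality and Lemma~\ref{lem:pilot}, $\E[w^{g_+}/G(1/2);\cG^c]\le w^C\tau$. Together with Lemma~\ref{lem:bad}, this gives
\[
\E[(T/M_1)^\lambda-1;\cG^c]\le C\lambda^2w^{\lambda+C}e^{-cn}d_0\ell\le\tau\ell\,d_0/M_1,
\]
provided $c_0$ is small enough. The last step uses $M_1\le w$, $\lambda\ge2$ and $\lambda h\le c_0n$. Since $d_0/M_1\le(A-1)/A$, we obtain $\E(T/A)^\lambda\le1+\tau\ell(A-1)/A$. Therefore $\|T\|_\lambda\le1+(A-1)(1+\tau\ell)$, which proves the lemma.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:mean} and~\ref{lem:neg} show that \eqref{eq:cal} holds with $\delta=C/\sqrt n$ for large $n$; the case $w=1$ is trivial. Since $\delta_n\le1$, we have $\delta_n\le C/\sqrt n$ and $\kappa\le C/\sqrt n$ for all $n\ge8$.

Let $\vartheta_1=n^{-1/2}+L/n$ and $\vartheta_2=n^{-1/2}+\sqrt{(\log s)/n}$, so that $\Delta=L\min(1,\vartheta_1,\vartheta_2)$. The margin never exceeds $L$, because $\Qup\le1$. It therefore suffices to show, for $j=1,2$, that the margin is at most $CL\vartheta_j$ with probability at least $1-\alpha$ whenever $\vartheta_j$ is below a small constant. In particular we may assume that $n$ is large. Put
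\[
\lambda_0=4\log(2/\alpha),\qquad\lambda=\max(\lambda_0,\sqrt n/L)\in[2,\sqrt n].
\]
We first establish, with $\delta=C\vartheta_j<1$, that
\begin{equation}\label{eq:hyp}
\|T_i(1,r)\|_\lambda\le M_{1+\delta}(r;q_i)\qquad\text{for all $i$ and }1\le r\le e^{2L}.
\end{equation}

For $j=1$, we have $\lambda\log r/n\le2\lambda L/n\le C\vartheta_1\le c_0$. So \eqref{eq:hyp} follows from Lemmas~\ref{lem:mean} and~\ref{lem:pos}.

For $j=2$, Lemma~\ref{lem:pilot}(a) and a union bound show that, with probability at least $1-\alpha/2$, every pilot sample is good and has $\varepsilon\le C\vartheta_2$. Condition on such pilot samples. Then \eqref{eq:hyp} holds for the conditional norms by Lemmas~\ref{lem:mean} and~\ref{lem:good}.

Now put $y=3\delta L+\lambda_0/\lambda\le CL\vartheta_j$ and $w=1+e^{-y}/Q$. Since $L\ge1$, we have $w\le e^{2L}$. By Lemma~\ref{lem:tensor}(b), applied conditionally when $j=2$,
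\[
\|V(w)\|_\lambda\le M_{1+\delta}(w;Q)^{1+\delta}\le1+(1+\delta)w^\delta Q(w-1)\le1+e^{3\delta L-y}=1+e^{-\lambda_0/\lambda}.
\]
For $0\le x\le1$ we have $(1+e^{-x})/2\le e^{-x/4}$. By Markov's inequality, the event $\{\hat Q\ge Qe^y\}=\{V(w)\ge2\}$ therefore has probability at most $e^{-\lambda_0/4}=\alpha/2$, conditionally when $j=2$. In both cases $\hat Q<Qe^y$ with unconditional probability at least $1-\alpha$. On that event,
\[
\log(\Qup/Q)\le\kappa+(1-\kappa)(y-L)+L\le y+2\kappa L\le CL\vartheta_j.\qedhere
\]
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We perturb a component by multiplying $\sigma$ by $1+\gamma$, where $0<\gamma\le1$, and leaving $\mu$ unchanged. Suppose its failure probability is $q=F(z)\le0.45$, so that $z\le-c$. By Assumption~\ref{ass}(i),
\[
\int_z^{z/(1+\gamma)}k\ge c\gamma|z|^\beta,\qquad\log(1/q)=\log2+\int_z^0k\le C|z|^\beta.
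\]
The perturbed failure probability $q'$ therefore satisfies
\begin{equation}\label{eq:pert}
\log(q'/q)\ge c_1\gamma\log(1/q)
\end{equation}
for a constant $c_1>0$. By Assumption~\ref{ass}(iii), the divergence of the law of the perturbed sample from the original law is at most $Cn\gamma^2$.

We use the following observation. Suppose that the law of the data is within total variation distance $1/4$ of a mixture of laws under each of which the system failure probability is at least $Q'$. Then any valid limit is at least $Q'$ with probability at least $1-\alpha-1/4\ge1/2$.

(a) Component 1 determines the state of the system for some state of the other components. Choose $q_2,\dots,q_s$ close to that state. Then the system failure probability is $a+bq_1$, with $0\le a\le e^{-L}/2$ and $0.9\le b\le1$. Choose $q_1$ so that it equals $Q=e^{-L}$. Then $q_1\le Q/0.9<0.45$ and $\log(1/q_1)\ge L/2$. Perturb component 1 with $\gamma=c/\sqrt n$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/4$. With $x=c_1\gamma L/2$, \eqref{eq:pert} shows that the perturbed system has failure probability at least
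\[
a+(Q-a)e^x\ge Q(1+e^x)/2\ge Qe^{x/2}.
\]
This proves (a).

(b) Consider a series system of $N$ identically distributed components with $Q=e^{-L}$. Their common failure probability satisfies $Q/N\le q\le Q$. Suppose that $K=\log N$ lies in $[100,n]$. Take $\gamma=c\sqrt{K/n}\le1$, with $c$ so small that the divergence of one perturbed sample is at most $K/100$.

Let $P_0$ be the original law of the data, let $P_j$ be the law with component $j$ perturbed, and let $\Lambda_j=dP_j/dP_0$. Under $P_0$ the $\Lambda_j$ are independent and identically distributed with mean one. Put $\Lambda_j'=\Lambda_j\ind\{\Lambda_j\le\sqrt N\}$. Under $P_0$, it has mean $1-P_1(\Lambda_1>\sqrt N)$ and variance at most $\sqrt N$. The total variation distance between $P_0$ and $N^{-1}\sum_jP_j$ is
\[
\E_{P_0}\Big(1-\frac1N\sum_j\Lambda_j\Big)_+\le\E_{P_0}\Big(1-\frac1N\sum_j\Lambda_j'\Big)_+\le P_1(\log\Lambda_1>K/2)+N^{-1/4}.
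\]
Since $x\log x\ge-1$, we have $\E_{P_1}(\log\Lambda_1)_+\le K/100+1$. By Markov's inequality the distance is at most $1/50+2/K+N^{-1/4}<1/4$.

Under $P_j$, the system failure probability is at least $q'\ge Q\exp(c_1\gamma L-K)$. So under $P_0$, every valid limit has margin at least
\begin{equation}\label{eq:gain}
c_2L\sqrt{K/n}-K
\end{equation}
with probability at least $1/2$, for a constant $c_2>0$.

Let $K_*=\min\{\log s,\ n,\ c_2^2L^2/(4n)\}$, and note that $\Delta(n,s,L)\le CL\sqrt{(1+K_*)/n}$. If $K_*<101$, part (a) with a single component proves the claim. Otherwise take $N=\lfloor e^{K_*}\rfloor\le s$, so that $100\le K_*-1\le K\le K_*$. Then $K\le(c_2/2)L\sqrt{K/n}$, so \eqref{eq:gain} is at least $(c_2/2)L\sqrt{K/n}\ge c\,\Delta(n,s,L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $n$ is at least a large constant multiple of $(L/y)^2\{1+\min(y,\log s)\}$. Then both $L/\sqrt n$ and $\min\{L^2/n,L\sqrt{(\log s)/n}\}$ are at most a small multiple of $y$. Theorems~\ref{thm:valid} and~\ref{thm:upper} give the upper bound on $n^*$.

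Conversely, let $c$ be the constant in Theorem~\ref{thm:lower}. Part (b) of that theorem forces $c\,\Delta(n^*,s,L)\le y<cL$. Hence both $L/\sqrt{n^*}$ and $\min\{L^2/n^*,L\sqrt{(\log s)/n^*}\}$ are at most $y/c$. Solving these two inequalities for $n^*$ gives the lower bound.
\end{proof}

\end{document}
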